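# Sliced-Wasserstein on the Whole Hyperbolic Space and the Kakeya Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

On Euclidean spaces, the sliced-Wasserstein distance controls the Wasserstein distance only under bounds on supports or moments. We show that negative curvature can replace such bounds. A change of coordinate in the geodesic hyperbolic sliced-Wasserstein discrepancy gives an isometry-invariant distance $IHSW\le W_1$. In every dimension $d\ge2$ and for every $0<\alpha<2/(3d-2)$, we prove
$$W_1\le C_{d,\alpha}\,(IHSW+IHSW^\alpha)$$
for all probability measures with a finite first moment. The supremum of the valid exponents is $1/2$ in the plane. In dimension three, the inequality holds exactly for $\alpha<1/3$. In general, the discretized Kakeya conjecture in $\mathbb R^d$ gives every $\alpha<1/d$, and this conclusion forces Kakeya sets in $\mathbb R^{d-1}$ to have full Minkowski dimension. The main tool is a reverse decoupling inequality in $L^p$, $0<p\le1$, for functions with Fourier support in a solid light cone.

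## 1. Introduction

Hyperbolic spaces are a standard host for hierarchical data, and learning on them requires comparing probability distributions. For this purpose, Bonet et al. (2022) adapted the sliced-Wasserstein (SW) distance of Rabin et al. (2011), using geodesic and horospherical projections. They asked whether the resulting discrepancies separate measures. The construction was later extended to Cartan–Hadamard manifolds (Bonet et al., 2024). To use slicing as a proxy for transport, one needs more than separation: a small sliced distance should force a small Wasserstein distance. Deep hierarchies lie far from the origin, so this guarantee should not depend on the location of the data.

The Euclidean theory is well developed. Improving on Bonnotte (2013), Carlier et al. (2025) proved $W_1\lesssim r^{1-1/d}SW_1^{1/d}$ on a ball of radius $r$, with optimal exponent. Zighem (2026) found the optimal exponents for all $W_p$ on a ball. Letrouit and Mérigot (2026) replaced bounded support by moment bounds. They also showed that $SW_1$ does not control $W_1$ uniformly on measures with bounded first moment.

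Two earlier results suggest that hyperbolic spaces behave better. Lyons (2014) used the invariant measure on half-spaces to prove that they have strong negative type. Transport on a uniformly discrete subset is also bi-Lipschitz to an $\ell^1$ norm, through random trees (Krauthgamer and Lee, 2006; Gartland, 2024). Neither result compares a sliced distance with $W_1$.

**Contributions.** We reparametrize the geodesic slices so that the discrepancy no longer depends on the origin. We prove that it controls $W_1$ on the whole space, linearly at large scales and with a Hölder rate at small scales. We determine the critical exponent in dimensions two and three. In every dimension, we place the statement that it equals $1/d$ between two standard forms of the Kakeya conjecture. Unlike on a Euclidean ball, the exponent $1/d$ itself fails when $d\ge3$.

## 2. Background

Throughout, $d\ge2$, and $A\lesssim B$ means $A\le CB$. The *spectrum* of a function is the support of its Fourier transform, and $Y^{(\delta)}$ is the $\delta$-neighborhood of $Y$.

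### 2.1 Optimal Transport

Let $\mathcal P_1$ be the set of probability measures with a finite first moment. By duality, $W_1(\mu,\nu)=\sup_f\int f\,d(\mu-\nu)$ over $1$-Lipschitz functions. By truncation, these can be taken compactly supported. On the real line, $W_1$ is the $L^1$ distance between the distribution functions.

### 2.2 Hyperbolic Spaces

**Lorentz model.** Let $\mathbb L^d=\{x:\langle x,x\rangle_{\mathbb L}=-1,\ x_0>0\}$, with origin $x^0$. Let $\lambda$ be the uniform probability on unit tangent vectors $v$ at $x^0$. The geodesic and horospherical coordinates are
$$P^v(x)=\operatorname{arctanh}\big(\langle x,v\rangle/x_0\big),\qquad B^v(x)=\log\big(x_0-\langle x,v\rangle\big).$$
Bonet et al. (2022) define $GHSW_1(\mu,\nu)=\int W_1(P^v_\#\mu,P^v_\#\nu)\,d\lambda(v)$, and $HHSW_1$ likewise with $B^v$.

**Half-space model.** Points are $(x,y)\in\mathbb R^{d-1}\times(0,\infty)$, with metric $(|dx|^2+dy^2)/y^2$. Almost every totally geodesic hyperplane is a hemisphere $|x-z|^2+y^2=t^2$.

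**Klein model.** Points lie in the unit ball, and hyperplanes are Euclidean hyperplanes. The metric is $\frac{|dX|^2}{1-|X|^2}+\frac{(X\cdot dX)^2}{(1-|X|^2)^2}$.

### 2.3 Kakeya Sets

A Kakeya set is a compact set containing a unit segment in every direction. Besicovitch showed that in dimension at least two it can have measure zero. A $\delta$-tube is the $\delta$-neighborhood of a unit segment. The discretized Kakeya conjecture is the following statement.

> $(K_d)$ For every $\varepsilon>0$ there is $\eta>0$ such that the following holds for small $\delta$. Take $\delta$-tubes $T$ in the unit ball of $\mathbb R^d$ with $\delta$-separated directions, and measurable sets $Y(T)\subset T$ with $|Y(T)|\ge\delta^\eta|T|$. Then $|\bigcup Y(T)|\ge\delta^\varepsilon\sum|T|$.

Wang and Zahl (2025, Theorem 1.2) proved $(K_3)$.

## 3. Invariant Hyperbolic Sliced-Wasserstein Distance

We define the distance, state the comparison theorems, and present the Fourier inequality behind them. Proofs are in Appendix A.

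### 3.1 Definition

Neither $GHSW_1$ nor $HHSW_1$ controls $W_1$ uniformly. Indeed, let $x$ be at distance $r$ from $x^0$ in direction $e$. Then
$$P^v(x)=\operatorname{arctanh}(\tanh r\,\langle e,v\rangle),\qquad B^v(x)-\log\cosh r=\log(1-\tanh r\,\langle e,v\rangle).$$
Both functions converge in $L^1(\lambda)$ as $r\to\infty$. Hence both discrepancies tend to zero for two Dirac masses at mutual distance one on the sphere of radius $r$.

We therefore stretch the coordinate by $\Phi(t)=\int_0^t\cosh^{d-1}(s)\,ds$ and set
$$IHSW(\mu,\nu)=c_d\int W_1\big((\Phi\circ P^v)_\#\mu,(\Phi\circ P^v)_\#\nu\big)\,d\lambda(v).$$
Each slice is still computed by sorting. The next proposition is a form of the classical Crofton formula (see Robertson, 1998).

**Proposition 3.1 (Invariance).** *$IHSW$ is invariant under isometries. For a suitable $c_d$, it equals the hyperbolic distance on Dirac masses, and $IHSW\le W_1$. In the half-space model,*
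$$IHSW(\mu,\nu)=c_d'\int_{\mathbb R^{d-1}}\int_0^\infty|V(z,t)|\,\frac{dt\,dz}{t^d},\qquad V(z,t)=(\mu-\nu)\{|x-z|^2+y^2<t^2\}.\tag{1}$$

### 3.2 Comparison with the Wasserstein Distance

We call $\alpha\in(0,1]$ *admissible in dimension $d$* if there is $C_{d,\alpha}$ such that
$$\forall\mu,\nu\in\mathcal P_1(\mathbb L^d),\qquad W_1(\mu,\nu)\le C_{d,\alpha}\big(IHSW(\mu,\nu)+IHSW(\mu,\nu)^\alpha\big).$$

**Theorem 3.2 (Comparison on the whole space).**

1. *Every $\alpha<2/(3d-2)$ is admissible.*
2. *If $(K_d)$ holds, every $\alpha<1/d$ is admissible.*

**Theorem 3.3 (Kakeya obstruction).** *Suppose that $\alpha$ is admissible. Then $\alpha\le1/d$, with strict inequality if $d\ge3$. Moreover, every Kakeya set in $\mathbb R^{d-1}$ has lower Minkowski dimension at least $d-1-4(1/\alpha-d)$.*

Together with the theorem of Wang and Zahl, these give an unconditional answer in low dimensions.

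**Corollary 3.4.** *For $d=2$, the supremum of the admissible exponents is $1/2$. For $d=3$, an exponent is admissible if and only if $\alpha<1/3$.*

In curvature $-1/r^2$, the bound rescales to $C(IHSW+r^{1-\alpha}IHSW^\alpha)$. Thus the radius of curvature takes the place of the radius of the support in the Euclidean estimate.

### 3.3 One-Sided Decoupling

The odd extension in $t$ of $V$ has its spectrum in a solid light cone. We need to bound the $L^1$ norm of such a function from below by its pieces near the boundary of the cone. The interior frequencies are arbitrary, so we must show that they cannot cancel those pieces.

Fix constants $C_0,B_0$ and $m\ge0$. Let $\Omega$ be the solid paraboloid or the truncated solid cone
$$\mathcal P=\{(\xi,\tau):\tau\ge|\xi|^2\},\qquad\mathcal C=\{(\xi,\omega,\tau):\omega\tau\ge|\xi|^2,\ C_0^{-1}\le\omega\le C_0\},$$
where $\xi\in\mathbb R^m$. For $c\in\mathbb R^m$ and $R\ge1$, the map
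$$\mathcal L_{c,R}(\xi,\omega,\tau)=\big(R(\xi-\omega c),\ \omega,\ R^2(\tau-2c\cdot\xi+\omega|c|^2)\big)$$
preserves $\Omega$. For $\mathcal P$, we set $\omega=1$ and omit this variable. We use the following terms.

- A *$(c,R)$-bump* is a function $b_0\circ\mathcal L_{c,R}$, with $b_0$ in a fixed bounded subset of $C_c^\infty$.
- The *normalized coordinates* of a point $X$ in physical space are $(d\mathcal L_{c,R})^{-T}X$. Their length is $\|X\|_{c,R}$.
- A weight $w\ge0$ is *$(c,R)$-flat* if $w(X)\le C_0w(X')(1+\|X-X'\|_{c,R})^{B_0}$ for all $X,X'$.

**Theorem 3.5 (One-sided decoupling).** *Let $0<p\le1$ and $\gamma>0$. Let $\Theta\subset B(0,C_0)$ be $1/R$-separated. For $c\in\Theta$, let $b_c$ be a $(c,R)$-bump and $w_c$ a $(c,R)$-flat weight. Then every Schwartz function $F$ with compact spectrum in $\Omega$ satisfies, uniformly in $R$,*
$$\sum_{c\in\Theta}\int|b_c(D)F|^p\,w_c^{1-p/2}\lesssim R^{\gamma p}\int|F|^p\Big(\sum_{c\in\Theta}w_c\Big)^{1-p/2}.\tag{2}$$

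For $p=1$, Yudin (2001) proved a related Paley inequality for Fourier coefficients on the boundary of a convex planar spectrum. Bampouras and Perfekt (2026) study weighted Fourier inequalities for convex spectra. Usual decoupling (Bourgain and Demeter, 2015) and its refined form (Guth et al., 2020) concern $p\ge2$ and thin neighborhoods of the boundary.

Our proof combines subharmonicity with three known devices: a broad–narrow dichotomy (Bourgain and Guth, 2011), a high–low argument (Guth et al., 2024), and the passage from paraboloids to cones (Pramanik and Seeger, 2007). Combining decoupling with a tube estimate, as we do for Theorem 3.2, is in the spirit of Wang and Wu (2024). Theorem 3.3 adapts the randomization argument of Fefferman (1971).

## 4. Conclusion and Discussion

After a change of coordinate, geodesic slicing controls $W_1$ on the whole hyperbolic space, and the best rate is tied to the Kakeya problem. The two implications use different forms of that conjecture, so we do not claim an exact equivalence. The endpoint $\alpha=1/2$ in the plane remains open, as do analogues for $W_p$ and for horospheres. Our results concern the exact integral over directions. For data far from the origin, uniform Monte-Carlo sampling of this integral can have a large variance.

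## A. Proofs

The letter $B$ denotes an exponent that can be taken arbitrarily large. Exponents written $C$ depend only on the dimension. Outside Section A.2, we write $n=d-1$, $m=d-2$ and $S=IHSW(\mu,\nu)$.

### A.1 Proof of Proposition 3.1

We have $\{P^v>t\}=H_w:=\{\langle x,w\rangle_{\mathbb L}>0\}$ for $w=\sinh(t)x^0+\cosh(t)v$. The one-dimensional formula for $W_1$ gives
$$S=c_d\iint|\mu(H_w)-\nu(H_w)|\cosh^{d-1}(t)\,dt\,d\lambda(v).$$
The measure in this integral is the Lorentz-invariant volume on $\{\langle w,w\rangle_{\mathbb L}=1\}$. This proves invariance.

The measure of the half-spaces containing exactly one of two points is finite, invariant and additive along geodesics. It is therefore a multiple of their distance, and this fixes $c_d$. Integrating against a coupling gives $S\le W_1$.

Finally, $t^{-d}dz\,dt$ is invariant under similarities. It is also invariant under inversion, which acts on hemispheres by $(z,t)\mapsto(z,t)/(|z|^2-t^2)$, up to the sign of $t$. Uniqueness of the invariant measure on hyperplanes gives (1). ∎

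### A.2 Proof of Theorem 3.5

In this section, $F$ is Schwartz with compact spectrum in $\Omega$.

**Lemma A.1.** *If $b$ is a $(c,R)$-bump, then in normalized coordinates*
$$|b(D)F(X)|^p\lesssim\int|F(X')|^p(1+|X-X'|)^{-B}dX'.$$
*In particular, $\|b(D)F\|_{L^p(w)}\lesssim\|F\|_{L^p(w)}$ for every $(c,R)$-flat weight $w$.*

*Proof.* We may take $c=0$, $R=1$ and $X=0$. After a fixed linear change of variables, $\Omega$ lies in a translate of the positive octant.

Let $G$ be Schwartz with compact spectrum in the octant, and let $G_1=G(\cdot+i(1,\dots,1))$. By subharmonicity in each variable, $|G_1|^p$ is at most the product Poisson integral of $|G|^p$. Hence the $L^p$ and $L^\infty$ norms of $G_1$ are $\lesssim\|G\|_p$, and so is its $L^1$ norm. This gives $|\hat G|\lesssim\|G\|_p$ on bounded sets. By modulation, the same holds for a translated octant.

Take a real Schwartz function $\psi$ with compact spectrum and $\int\psi^2=1$, and set $\psi_Y=\psi(\cdot-Y)$. Then
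$$b(D)F(0)=\iint(F\psi_Y)(X)\,\big(\psi_Y(X)\check b(-X)\big)\,dX\,dY.$$
The Fourier transform of the second factor is supported in a fixed ball and is $O((1+|Y|)^{-B})$. By Parseval, $|b(D)F(0)|\lesssim\sup_Y(1+|Y|)^{-B}\|F\psi_Y\|_p$. The lemma follows. ∎

Let $\mathrm{Dec}(m,p,\gamma)$ be the statement that, for $\Omega=\mathcal P$, every $C_0$ and every bounded family of bumps,
$$\Big(\sum_{c\in\Theta}\|b_c(D)F\|_p^2\Big)^{1/2}\lesssim R^\gamma\|F\|_p.\tag{3}$$
By splitting $\Theta$, it extends to sets with $O(1)$ points in each ball of radius $1/R$. Lemma A.1 gives $\mathrm{Dec}(m,p,m/2)$ for every $p$.

**Lemma A.2.** *$\mathrm{Dec}(m,p,\gamma)$ implies (2) with $\gamma+\varepsilon$ in place of $\gamma$, for both domains and every $\varepsilon>0$.*

*Proof.* **One step.** We first prove (2) at scale $R=K$, with constant $O(K^{\gamma p})$, under three extra assumptions:

- the spectrum of $F$ lies in a fixed ball;
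- for the cone, it lies in $|\omega-\omega_0|\le K^{-2}$;
- $w_c(X)\le w_c(X')(1+|X-X'|/K^2)^{B_0}$.

Write $1=\sum_j\psi_j$, where $\psi_j(X)=\psi((X-X_j)/K^2)$, the $X_j$ form the lattice of mesh $K^2$, and $\hat\psi$ is smooth and supported in the unit ball. Let $H=F\psi_j$. After translating $\tau$ by $O(K^{-2})$, the spectrum of $H$ lies in $\Omega$, with a larger $C_0$. In the cone case, it also lies in $\{\omega_0\tau\ge|\xi|^2\}$. This translation preserves the class of bumps.

We claim that (3) holds for $H$. For the paraboloid this is the hypothesis. For the cone, choose bumps $b_c'(\xi,\tau)$ for the paraboloid $\{\omega_0\tau\ge|\xi|^2\}$ that equal one on $\operatorname{supp}b_c\cap\{|\omega-\omega_0|\le2K^{-2}\}$. Lemma A.1 gives $\|b_c(D)H\|_p\lesssim\|b_c'(D)H\|_p$. Now apply (3) with the variable dual to $\omega$ frozen, and use Minkowski's inequality.

Multiplication by a polynomial does not enlarge the spectrum, and $K^{-2|\beta|}\partial^\beta b_c$ is again a bump. By Leibniz' rule, (3) therefore holds with the factor $\Pi_j=(1+|X-X_j|/K^2)^B$ inside the norms on both sides. Using $p\le1$ and then Hölder's inequality in $c$,
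$$\begin{aligned}\sum_c\int|b_c(D)F|^pw_c^{1-p/2}&\le\sum_{j,c}w_c(X_j)^{1-p/2}\|\Pi_j\,b_c(D)(F\psi_j)\|_p^p\\&\lesssim K^{\gamma p}\sum_j\Big(\sum_cw_c(X_j)\Big)^{1-p/2}\|\Pi_jF\psi_j\|_p^p\\&\lesssim K^{\gamma p}\int|F|^p\Big(\sum_cw_c\Big)^{1-p/2}.\end{aligned}$$

**Iteration.** Fix a large $K$, and let $R_j=RK^{j-J}$ with $1\le R_0<K$. Put $\Theta_J=\Theta$, and let $\Theta_j$ be a maximal $1/R_j$-separated subset of $\Theta_{j+1}$. Give each point of $\Theta_{j+1}$ a parent in $\Theta_j$ within distance $1/R_j$.

For a node $c$ at level $j<J$, let $F_c=\chi_c(D)F$, where $\chi_c=\chi_0\circ\mathcal L_{c,R_j}$ and $\chi_0=1$ on a large fixed ball. At the leaves, use $b_c$ instead. For large $K$, the multiplier of a parent equals one on the part of $\Omega$ where the multiplier of a child is nonzero. We also have
$$\mathcal L_{c',KR_j}=\mathcal L_{R_j(c'-c),K}\circ\mathcal L_{c,R_j}.$$

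A leaf $\theta$ below a node $c$ at level $j$ satisfies $\|\cdot\|_{\theta,R}\le C_1\|\cdot\|_{c,R_j}$, with $C_1$ independent of $K$. Replace $w_\theta$ by
$$\sup_{X'}w_\theta(X')\big(1+\|X-X'\|_{\theta,R}/(C_1K^2)\big)^{-B_0}.$$
This changes it by a factor $O_K(1)$. Give each node the sum of the weights of its leaves. For the cone, also split $F$ once into $O(K^2)$ pieces by smooth cutoffs in $\omega$.

The one-step estimate now applies to every $F_c$ in its normalized coordinates. At the $O_K(1)$ roots, Lemma A.1 removes $\chi_c$ and the cutoff in $\omega$ at cost $O_K(1)$. The total constant is $O_K(1)(C_2K^{\gamma p})^J$, with $C_2$ independent of $K$. For large $K$, this is $\lesssim R^{(\gamma+\varepsilon)p}$. ∎

**Tiles.** A *tile* $T$ of direction $c$ is a unit lattice cube in the normalized coordinates of $(c,R)$. Let $X_T$ be its center and $g_T=\sup_T|b_c(D)F|$. Fix a function $\varrho\asymp(1+|X|)^{-10(m+2)}$ with spectrum in the unit ball and $\varrho>1$ on the centered unit cube. Let $\varrho_T$ be its copy adapted to $T$.

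Suppose that (2) holds at an exponent $q<p$. Apply it to the flat weights $\sum_T\beta_T\varrho_T$, one for each direction, where the $\beta_T\ge0$ are bounded. Lemma A.1 bounds $g_T^q$ by a rapidly decaying average of $|b_c(D)F|^q$. With Hölder's inequality, we obtain
$$\sum_T|T|\,g_T^q\,\beta_T^{1-q/2}\lesssim R^{\gamma q}\|F\|_p^q\,\Big\|\sum_T\beta_T\varrho_T\Big\|_r^{1-q/2},\qquad r=\frac{1-q/2}{1-q/p}.\tag{4}$$
Here the sums run over tiles of all directions.

*Proof of Theorem 3.5.* Let $\gamma_m=\sup_{0<p\le1}\inf\{\gamma\ge0:\mathrm{Dec}(m,p,\gamma)\}\le m/2$. By Lemma A.2, it suffices to prove $\gamma_m=0$. This holds for $m=0$. Suppose that $\gamma_{m-1}=0$ and $\gamma:=\gamma_m>0$.

Fix $p$. Write a given large scale as $RL$, where $L\asymp R^{\gamma/(m+1)}$ is an integer. Take bumps $b_\theta$ at scale $RL$, and choose parents $c$ at scale $R$ and functions $F_c=\chi_c(D)F$ as above. Put
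$$a_c^2=\sum_{\theta\text{ child of }c}\|b_\theta(D)F\|_p^2,\qquad\mathcal Z=\sum_ca_c^2,$$
and discard the $c$ with $a_c=0$. We claim that
$$\mathcal Z^{1/2}\lesssim R^{\gamma+\varepsilon}\|F\|_p.\tag{5}$$
Since $p$ is arbitrary, this gives $\gamma\le\gamma/(1+\gamma/(m+1))$, a contradiction.

**Narrow case.** Suppose that the points $c$ in some slab of width $L/R$ carry at least $L^{-m}\mathcal Z$. Divide this slab into $L$ slabs of width $1/R$. A symmetry of $\mathcal P$ takes any one of them to $\{|c_m|\le1/R\}$.

Write $\xi=(\xi',\xi_m)$ and $c=(c',c_m)$. The spectrum of $F$ lies in $\{\tau\ge|\xi'|^2\}$. Choose $(c',R)$-bumps $b_c'(\xi',\tau)$ equal to one on $\operatorname{supp}\chi_c$. Lemma A.1 gives $\|F_c\|_p\lesssim\|b_c'(D)F\|_p$. Freeze the variable dual to $\xi_m$, and use $\gamma_{m-1}=0$ and Minkowski's inequality. This gives $\sum\|F_c\|_p^2\lesssim R^\varepsilon\|F\|_p^2$ on each thin slab.

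Lemma A.1 also gives $a_c^2\lesssim L^m\|F_c\|_p^2$. Thus $\mathcal Z\lesssim L^{2m+1}R^\varepsilon\|F\|_p^2$, which proves (5).

**Broad case.** Now every slab of width $L/R$ carries at most $L^{-m}\mathcal Z$. Let $(x,t)$ be the normalized coordinates of $(c,R)$. Group the tiles into blocks $U$ of side $L$ in $x$ and side $1$ in $t$. With $g_T=\sup_T|F_c|$, set
$$\bar g_U^2=L^{-m}\sum_{T\subset U}g_T^2,\qquad y_c^p=\sum_U|U|\,\bar g_U^p.$$

We first show $a_c\lesssim y_c$. Let $G_\theta$ be the smooth projection of $F_c$, in $x$ alone, onto a frequency ball of radius $O(1/L)$ around $R(\theta-c)$. Choose it so that $b_\theta(D)F=b_\theta(D)G_\theta$. Lemma A.1 gives $\|b_\theta(D)F\|_p\lesssim\|G_\theta\|_p$. Bessel's inequality for $1/L$-separated frequencies gives
$$\sum_\theta|G_\theta(x,t)|^2\lesssim L^{-m}\int|F_c(x',t)|^2(1+|x-x'|/L)^{-B}dx'.$$
Raise this to the power $p/2$, integrate, and use Minkowski's inequality. This proves $a_c\lesssim y_c$.

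Take $q=p/(2-p/2)$, so that $r=2$ and $\frac p2(1-\frac q2)=p-q$. By Lemma A.2, (4) holds with $\gamma+\varepsilon$. For $T\subset U$ of direction $c$, choose
$$\beta_T=a_c^2\,y_c^{-p/2}\,u_T\,\bar g_U^{p/2},\qquad u_T=g_T^2/\bar g_U^2,$$
with $\beta_T=0$ if $\bar g_U=0$. The $u_T$ have mean one on $U$ and are at most $L^m$. The left side of (4) equals $\sum_ca_c^{2-q}y_c^q\gtrsim\mathcal Z$. Let $w_c$ be the sum of $\beta_T\varrho_T$ over the tiles of direction $c$. Then (5) follows once we show $\|\sum_cw_c\|_2\lesssim\mathcal Z$.

We use Plancherel's theorem in the original coordinates. Averaging $w_c$ in $x$ at scale $RL$ replaces the $u_T$ by their means, up to summable tails. The average has $L^2$ norm $O(a_c^2)$. So the frequencies $|\xi|\le1/(RL)$ contribute $O(\mathcal Z)$, by the triangle inequality.

On the spectrum of $w_c$ we have $|\tau-2c\cdot\xi|\le R^{-2}$. At a frequency with $|\xi|>1/(RL)$, the contributing $c$ therefore lie in a slab of width $L/R$. Also $\|w_c\|_2^2\lesssim L^ma_c^4$. By Cauchy–Schwarz,
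$$\int_{|\xi|>1/(RL)}\Big|\sum_c\hat w_c\Big|^2\lesssim L^{-m}\mathcal Z\sum_c\frac{\|w_c\|_2^2}{a_c^2}\lesssim\mathcal Z^2.\qquad∎$$

### A.3 From Kakeya Sets to Light Rays

We use $(K_d)$ only through the following consequence, in which $|E|$ is outer measure.

> $(N_d)$ For every $\varepsilon>0$ there is $\eta>0$ with this property. Let $E\subset\mathbb R^n$, and let $Y\subset\mathbb R^d$ be Borel. If each $x\in E$ has a unit vector $e$ with $|\{t\in[1,4]:(x+te,t)\in Y\}|\ge\delta^\eta$, then $|E|\lesssim\delta^{-\varepsilon}|Y^{(\delta)}|$.

**Lemma A.3.** *$(K_d)$ implies $(N_d)$.*

*Proof.* This is the projective argument of Tao (1999). By bounded overlap, we may assume that $E$ lies in the unit ball. The map $(z,t)\mapsto(z/t,1/t)$ is bi-Lipschitz on the relevant region. It sends the ray from $x$ to a line of direction $(x,1)$. A maximal $O(\delta)$-separated subset of $E$ thus gives $\gtrsim\delta^{-n}|E|$ tubes with separated directions, lying in $O(1)$ unit balls. The image of an $O(\delta)$-neighborhood of $Y$ has density $\gtrsim\delta^\eta$ in each tube. Apply $(K_d)$, and adjust $\delta$ and $\eta$ by constant factors. ∎

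**Lemma A.4 (Distant rays).** *Assume $(N_d)$. For every $\varepsilon>0$ there is $\eta>0$ such that the following holds for $100\le M\le1/\delta$. If each $x\in E$ has a unit vector $e$ with $|\{t\in[M,M+1]:(x+te,t)\in Y\}|\ge\delta^\eta$, then*
$$|E|\lesssim\delta^{-\varepsilon}M^{n-1}|Y^{(\delta)}|.$$

*Proof.* By bounded overlap, we may assume that all the points $x+Me$ are within distance one of a point $z_0$. Choose two antipodal points at distance $M+10$ from $z_0$. Every $x$ is at distance at least $M$ from one of them. Split $E$ in two accordingly, and take that point as origin. Then $M\le|x|\le3M$.

On the region $\{|z-z_0|\le3,\ |t-M|\le2\}$, we have $q:=|z|^2-t^2\asymp M$. There, the involution $\iota(z,t)=(z,t)/q$ has Jacobian $\asymp M^{-d}$ and distortion at most $M^C$. A direct computation gives $\iota(x+te,t)=(x'+t'e',t')$, where
$$x'=\frac x{|x|^2},\qquad e'=e-\frac{2(x\cdot e)x}{|x|^2},\qquad t'=\frac t{|x|^2+2t\,x\cdot e}.$$
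For $t\in[M,M+1]$, we have $t'\in[1/40,1/10]$ and $dt'/dt=|x|^2/q^2\asymp1$. The map $x\mapsto x'$ has Jacobian $\asymp M^{-2n}$. Dilate by $40$ and apply $(N_d)$ at scale $\delta^C$. This gives $M^{-2n}|E|\lesssim\delta^{-\varepsilon}M^{-d}|Y^{(\delta)}|$. ∎

*Remark.* $(N_d)$ also follows from local smoothing in $\mathbb R^{n+1}$, with arbitrarily small derivative loss, at any $p>2$. Indeed, Wolff's wave-train argument (see Tao, 2001) then bounds $\|\sum1_T\|_{p/2}^{p/2}$ by $\delta^{-\varepsilon}\sum|T|$ for light tubes with separated starting points, and Hölder's inequality concludes. A recent preprint (OpenAI, 2026) states this estimate for $n=p=3$. Granting it, every $\alpha<1/4$ is admissible for $d=4$. Nothing else in this paper relies on it.

### A.4 Test Functions as Superpositions of Half-Spaces

For $X=(z,t)$ and a frequency $\zeta=(k,\zeta_0)$, write $Q(X)=t^2-|z|^2$ and $Q(\zeta)=\zeta_0^2-|k|^2$. Let $\kappa_u(X)=\operatorname{sgn}(t)1_{\{Q(X)>u\}}$. From now on, $V$ denotes the odd extension
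$$V(z,t)=\int\kappa_{y^2}(z-x,t)\,d(\mu-\nu)(x,y).$$

The distribution $\hat\kappa_u$ is odd, and it is invariant under Lorentz maps that preserve the direction of time. On $\{Q<0\}$, these maps act transitively on the level sets of $Q$, so an invariant distribution is even there. Hence **$\kappa_u$ and $V$ have spectrum in $\{Q\ge0\}$.**

Let
$$\mathcal J_\beta(s)=\sum_{j\ge0}\frac{(-s/4)^j}{j!\,\Gamma(\beta+j+1)}=(\sqrt s/2)^{-\beta}J_\beta(\sqrt s).$$
For $h\in C_c^\infty(\mathbb R^n\times\mathbb R)$ supported in $\{u\le4\}$ and an integer $a>d/2$, set
$$\tilde h(x,s)=\int_0^\infty(-\partial_u)^ah(x,u)\,u^{a-d/2}\mathcal J_{a-d/2}(su)\,du.\tag{6}$$
Since $\partial_u(u^\beta\mathcal J_\beta(su))=u^{\beta-1}\mathcal J_{\beta-1}(su)$, this does not depend on $a$. If $h$ is supported in $\{u\ge1/4\}$, we may take $a=0$.

Fix a smooth $\chi$ that vanishes on $(-\infty,-1]$ and equals one on $[-1/2,\infty)$. With $\mathcal F_x$ the Fourier transform in $x$, define $\mathcal Ah$ by
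$$\widehat{\mathcal Ah}(\zeta)=\zeta_0\,\chi(Q(\zeta))\,(\mathcal F_x\tilde h)(k,Q(\zeta)).$$

**Lemma A.5.** *$\mathcal Ah$ is a Schwartz function, and $\int V\,\mathcal Ah$ is a fixed nonzero multiple of $\int h(x,y^2)\,d(\mu-\nu)$.*

*Proof.* We show that $\int\kappa_u(z-x,t)\mathcal Ah(z,t)\,dz\,dt$ is a fixed multiple of $h(x,u)$. Fourier inversion of $e^uh$ in $u$ writes $h$ as a rapidly convergent superposition of functions $h_0(x)e^{-wu}$ with $\operatorname{Re}w=1$. For such a function, termwise integration in (6) gives $\tilde h=w^{d/2-1}e^{-s/4w}h_0$. The Schwartz seminorms of $\mathcal Ah$ are then bounded by those of $h_0$ times powers of $|w|$. So it suffices to treat this case, and by density we may assume $\hat h_0\in C_c^\infty$.

By the spectral property of $\kappa_u$, we may drop $\chi$. Then, up to a constant,
$$\mathcal Ah(z,t)=w^{(d+1)/2}\,t\,e^{-wt^2}\int\hat h_0(k)\,e^{ik\cdot z+|k|^2/4w}dk.$$
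The conclusion follows from the two identities
$$\int\kappa_u(z-x,t)\,te^{-wt^2}dt=\frac{e^{-w(|z-x|^2+u)}}w,\qquad\int e^{ik\cdot z-w|z-x|^2}dz=\Big(\frac\pi w\Big)^{n/2}e^{ik\cdot x-|k|^2/4w}.\qquad∎$$

Decompose $\mathcal A=\sum_\Lambda\mathcal A_\Lambda$ smoothly into the frequency ranges $1+|\zeta|\asymp\Lambda$, for $\Lambda=1,2,4,\dots$ If $|\partial^\beta h|\lesssim_\beta N^{|\beta|}$ for all $\beta$, then for every even $B$,
$$|\mathcal A_\Lambda h(z,t)|\lesssim N^d\Lambda^C(N/\Lambda)^B(1+|t|)^{-d-1}.\tag{7}$$
To see this, split the frequencies in two. Where $1+|k|\gtrsim\Lambda$, take $a=d$ in (6) and move $(1-\Delta_x)^{B/2}$ onto $h$. Where $Q\gtrsim\Lambda^2$, take $a=d+B$ and use $|\mathcal J_\beta(s)|\lesssim(1+s)^{-\beta/2}$ for $\beta,s\ge0$. In both cases, the multiplier and its first $2d+1$ derivatives are $O(\Lambda^{C-B})$. Its kernel is thus $O(\Lambda^{C-B}(1+|X|)^{-2d-1})$, and integration in $x$ gives (7).

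### A.5 The Estimate at One Frequency

**Proposition A.6.** *Let $\beta=m/2$, or $\beta=0$ if $(N_d)$ holds. Suppose that $|h|\le1$ and that $h$ is supported in $\{1/4\le u\le4\}$. Then for every $\varepsilon>0$,*
$$\Big|\int V\,\mathcal A_\Lambda h\Big|\lesssim\Lambda^{\beta+\varepsilon}\sum_{\substack{1\le M\le\Lambda\\M\text{ dyadic}}}M^d\int|V|\Big(1+\frac{M|t|}{\Lambda^{1+\varepsilon}}\Big)^{-d-1}dz\,dt.$$

*Proof.* For bounded $\Lambda$, use the kernel bound above with $a=0$. So let $\Lambda$ be large. It suffices to obtain $\Lambda^{\beta+C\varepsilon}$ in front. Put $\Delta=\Lambda^\eta$, with $\eta$ small in terms of $\varepsilon$. We write $\lessapprox$ for an inequality up to a factor $O(\Delta^C)$.

**Step 1: caps.** Use the coordinates $\xi=(k_1,\dots,k_m)$, $\omega=\zeta_0+k_n$ and $\tau=\zeta_0-k_n$, so that $Q=\omega\tau-|\xi|^2$. After a partition into four pieces and reflections, we may assume $\omega\asymp\Lambda$ on the spectrum.

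Decompose further into $Q\asymp M^2$, where the piece $M=1$ covers $|Q|\lesssim1$. Fix $M$, call the piece $A$, and set $R=\Lambda/M$. A partition of unity in $\xi/\omega$ at scale $1/R$ gives
$$A=\sum_cA_c,\qquad\hat A_c=\zeta_0\,b_c(\zeta)\,(\mathcal F_x\tilde h)(k,Q).$$
Here $c$ runs over a bounded subset of $R^{-1}\mathbb Z^m$, and $b_c(\Lambda\,\cdot)$ is a $(c,R)$-bump.

Normalized coordinates $Z$ and tiles now refer to the map $\zeta\mapsto\mathcal L_{c,R}(\zeta/\Lambda)$. This map divides $Q$ by $M^2$, so $Q(Z)=M^2Q(X)$. Let $(\theta,1)$ be the null direction of $(\xi,\omega,\tau)=(c,1,|c|^2)$. The frequency box has length $\Lambda$ in this direction, width $M$ in the other directions tangent to the cone, and thickness $M^2/\Lambda$. Therefore
$$\|X\|_c:=|Z|\asymp\Lambda|t+z\cdot\theta|+M|z_\perp|+|t|/\ell,\qquad\ell=\Lambda/M^2,\tag{8}$$
where $z_\perp$ is the component of $z$ orthogonal to $\theta$. Tiles have volume $\asymp M^{-d}$.

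**Step 2: size and locality of $A_c$.** We use (6) with $a=0$, which makes sense for bounded measurable $h$. Recall that for $r\gtrsim1$,
$$\mathcal J_{-d/2}(r^2)=\sum_\pm e^{\pm ir}a_\pm(r),$$
where $a_\pm$ are classical symbols of order $(d-1)/2$. Apply Plancherel's theorem in $y=\sqrt u$ to the leading terms, and Cauchy–Schwarz to the remainder. For $M\ge2$, this gives
$$\int_{r\asymp M}|\mathcal F_x\tilde h(k,r^2)|^2dr\lesssim M^{d-1}\|\mathcal F_xh(k,\cdot)\|_2^2.$$
With $Q=r^2$, we have $\zeta_0^2\,d\zeta_0\asymp\Lambda M\,dr$. Hence
$$\sum_c\|A_c\|_2^2\lesssim\Lambda M^d\|h\|_2^2.\tag{9}$$
For $M=1$, this follows from Cauchy–Schwarz alone.

Write $A_c(X)=\int\Gamma_c(X-(x,0),u)\,h(x,u)\,dx\,du$. For $M=1$, the kernel $\Gamma_c$ is $O(\Lambda^C(1+|Z|)^{-B})$. For $M\ge2$, it is $O(\Lambda^C)$ times a sum of two integrals
$$\int e^{i(Z\cdot\zeta\pm M\sqrt{uQ(\zeta)})}\,b(\zeta)\,d\zeta,$$
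with $b$ in a bounded subset of $C_c^\infty(\{Q>0\})$.

Following Seeger et al. (1991), split these integrals into sectors of aperture $M^{-1/2}$. On the sector around a unit vector $\zeta^*$, linearize the phase and integrate by parts. This bounds its contribution by
$$\big(1+|(Z-Z^*)\cdot\zeta^*|+M^{-1/2}|Z-Z^*|\big)^{-B},\qquad Z^*=\mp M\sqrt u\,\nabla\sqrt Q(\zeta^*).$$
We have $|Z^*|\lesssim M$, $Q(Z^*)=M^2u$, and
$$|Q(Z)-M^2u|\lesssim M|(Z-Z^*)\cdot\zeta^*|+|Z-Z^*|^2.$$

These bounds have two consequences. First,
$$|A(z,t)|\lesssim\Lambda^C(1+|t|/R)^{-B}.\tag{10}$$
Second, up to $O(\Lambda^{-B})$, the values of $A_c$ on a tile $T$ depend only on the restriction of $h$ to the *shadow*
$$E(T)=\big\{(x,u):\ \tfrac14\le u\le4,\ \ \|X_T-(x,0)\|_c\le\Delta M,\ \ |Q(X_T-(x,0))-u|\le\Delta/M\big\}.$$

For a finite family $\mathbb T$ of tiles, write $E(\mathbb T)=\bigcup E(T)$ and $v=\sum|T|$. Applying (9) to $h1_{E(\mathbb T)}$ gives
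$$\sum_{T\in\mathbb T}\int_T|A_{c(T)}|\lesssim\big(\Lambda M^d\,|E(\mathbb T)|\,v\big)^{1/2}+\Lambda^{-B}v.\tag{11}$$
In one shadow, $x$ ranges over a set of measure $\lessapprox M/\Lambda$, by (8). For each $x$, the variable $u$ ranges over an interval of length at most $2\Delta/M$. Thus $|E(T)|\lessapprox1/\Lambda$, and
$$\int_T|A_{c(T)}|\lessapprox M^d|T|.\tag{12}$$

**Step 3: localization of $V$.** Take a Schwartz function $\Psi$ on $\mathbb R$ with spectrum in $[-1,1]$, such that $1-\Psi$ vanishes to high order at zero. Put $G=V\,\Psi(t/(\Lambda^\varepsilon R))$. By (10), replacing $V$ by $G$ produces an error smaller than the claimed bound. So it suffices to prove
$$|\langle G,A\rangle|\lesssim\Lambda^{\beta+C\varepsilon}M^d\|G\|_1.$$

Apply to $G$ a smooth multiplier adapted to $\{|\zeta|\lesssim\Lambda,\ \omega\asymp\Lambda\}$ and equal to one on the spectrum of $A$. Then use a band-limited partition of unity at spatial scale $\Lambda$. We obtain Schwartz functions $F_j$ with
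$$\sum_j\|F_j\|_*\lesssim\|G\|_1,\qquad\|F_j\|_*=\int|F_j|\,(1+|X/\Lambda-j|)^{4d}dX.$$
On their spectra, $\omega\asymp\Lambda$ and $Q\ge-O(M)$. After a translation of $\tau$ by $O(M^2/\Lambda)$ and a dilation, Theorem 3.5 applies to them.

Fix $F=F_j$ with $\|F\|_*=1$. Choose bumps $\chi_c$ equal to one on $\operatorname{supp}b_c$, and put $g_T=\sup_T|\chi_c(D)F|$. It remains to show
$$\sum_Tg_T\int_T|A_{c(T)}|\lesssim\Lambda^{\beta+C\varepsilon}M^d.\tag{13}$$
We have $g_T\lesssim\Lambda^C(1+|X_T/\Lambda-j|)^{-4d}$, so $\sum_Tg_T^{1/2}\lesssim\Lambda^C$. By (12), we may discard the tiles where $g_T$ is below a fixed negative power of $\Lambda$. At most $\Lambda^C$ tiles remain. They fall into $O(\log\Lambda)$ classes, in each of which $g\le g_T<2g$ for some $g$.

**Step 4: the unconditional bound.** Let $\mathbb T$ be any subfamily of one class, and let $\mathfrak m=\sum_{T\in\mathbb T}\varrho_T$. For $1<r\le2$, apply (4) with $p=1$, $q=(r-1)/(r-1/2)$ and $\beta_T=1_{\mathbb T}(T)$. This gives
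$$gv\lesssim_r\Lambda^\varepsilon\Big(\frac1v\int\mathfrak m^r\Big)^{\frac1{2(r-1)}}.\tag{14}$$
There are $O(R^m)$ directions, so $\mathfrak m\lesssim R^m$ and $gv\lesssim\Lambda^\varepsilon R^{m/2}$. With (12), this proves (13) for $\beta=m/2$.

It also proves (13) with $\beta=0$ when $d=2$, or when $R\le\Delta^{C_*}$ for a large dimensional constant $C_*$. From now on, assume $(N_d)$, $d\ge3$ and $R>\Delta^{C_*}$.

**Step 5: shadows of tiles that meet a small set.** Let $\Delta T$ be the dilate of $T$ about its center. Let $Y$ be open, and suppose that $|Y\cap\Delta T|\ge|T|/\Delta$ for all $T$ in a family $\mathbb T'$. We claim that
$$|E(\mathbb T')|\lessapprox\Lambda^\varepsilon\,\frac{M^d}\Lambda\,|Y^+|,\qquad Y^+=Y^{(\Delta^C/\Lambda)}.\tag{15}$$

Fix $u$, and let $(x,u)\in E(T)$. By (8), every point $(x+z,t)\in\Delta T$ satisfies
$$|t|\lessapprox R,\qquad|z_\perp|\lessapprox1,\qquad|t+z\cdot\theta|\lessapprox1/R,\qquad\big|t^2-|z|^2-u\big|\lesssim\Delta^2/M.$$
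If $M\ge\Delta^3$, then $t^2-(z\cdot\theta)^2\ge1/8$, which forces $|t|\gtrapprox R$. If $M<\Delta^3$, then $\ell\gtrapprox R$, and the part of $\Delta T$ with $|t|\le\Delta^{-d-1}\ell$ has measure at most $|T|/(2\Delta)$. In both cases, $|t|\ge\Delta^{-C_1}R$ on a subset of $Y\cap\Delta T$ of measure $\gtrapprox|T|$, with $C_1=C_1(d)$. The two signs of $t$ are treated alike, so take $t>0$.

Partition the time axis into intervals $I=[t_I,t_I+\ell']$, with $\ell'=\Delta^{-C_1-1}\ell$. For some $I$, a part $Y_T$ of this subset, of measure $\gtrapprox|T|$, lies in $\{t\in I\}$. Put $s_I=t_I-\sqrt{t_I^2-u}$, which depends only on $I$ and $u$. On $Y_T$,
$$\big||z|-(t-s_I)\big|\lessapprox\frac1{MR}+\frac\ell{R^2}=\frac2\Lambda.$$
The vector $z_\perp/|z|$ has length at most $1/2$ on $Y_T$. It varies there by $\lessapprox1/(MR)+\ell/R^2$ as well. So the directions $z/|z|$ lie in a set of spherical measure $\lessapprox\Lambda^{-m}$.

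Compute $|Y_T|$ in polar coordinates about $x$. The Jacobian is $\lessapprox R^m$, and $|T|\asymp\ell\,\Lambda^{-1}(R/\Lambda)^m$. It follows that for some unit vector $e$, the point $(x+(t-s_I)e,t)$ is within $\Delta^C/\Lambda$ of $Y$ for a set of $t\in I$ of measure $\gtrapprox\ell'$.

Let $E_{u,I}$ be the set of all $x$ assigned to $I$. Translate time by $s_I$ and rescale by $\ell'$. The rays then start at distance $M_I=(t_I-s_I)/\ell'$ from a unit time interval, where $100\le M_I\lessapprox M$. Lemma A.4, with $\delta=\Lambda^{-3}$, gives
$$|E_{u,I}|\lessapprox\Lambda^\varepsilon M^{n-1}\ell^{-1}\,|Y^+\cap\{t\in3I\}|.$$
Since $M^{n-1}/\ell=M^d/\Lambda$, summing over $I$ and integrating in $u$ proves (15).

**Step 6: conclusion.** Take $\mathbb T$, $v$ and $\mathfrak m$ as in Step 4. Call $T$ *$H$-heavy* if $|\{\mathfrak m>H\}\cap\Delta T|\ge|T|/\Delta$. All tiles are $1$-heavy, and none is $H$-heavy for $H\gg R^m$. Let $H$ be the largest dyadic number for which the family $\mathbb T'$ of $H$-heavy tiles contains at least half of $\mathbb T$.

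Put $Y=\{\mathfrak m>H\}$. Since $\|X\|_c\lesssim\Lambda|X|$, we have $\mathfrak m\gtrapprox H$ on $Y^+$. Hence $|Y^+|\lessapprox v/H$. By (11) and (15),
$$\sum_{T\in\mathbb T'}g_T\int_T|A_{c(T)}|\lessapprox\Lambda^\varepsilon M^d\,gv\,H^{-1/2}.$$

The family $\mathbb T''$ of tiles that are not $2H$-heavy also contains at least half of $\mathbb T$. Take $r=1+\eta/m$. The multiplicity function $\mathfrak m''$ of this family satisfies
$$\int(\mathfrak m'')^r\le\sum_{T\in\mathbb T''}\int\varrho_T\,\mathfrak m^{r-1}\lesssim v\big(H^{r-1}+\Delta^{-1}R^{m(r-1)}\big)\lesssim vH^{r-1}.$$
Applying (14) to $\mathbb T''$ gives $gv\lesssim\Lambda^\varepsilon H^{1/2}$. So $\mathbb T'$ contributes $O(\Lambda^{C\varepsilon}M^d)$ to (13).

Remove $\mathbb T'$ and repeat. Each class is exhausted after $O(\log\Lambda)$ rounds, which proves (13) with $\beta=0$. ∎

### A.6 Proof of Theorem 3.2

Let $\beta$ be as in Proposition A.6. By Lemma A.3, we may take $\beta=0$ under $(K_d)$. Dilating the measures by $2^{-j}$ replaces $V$ by $V_j(X)=V(2^jX)$. For every $\ell>0$, a geometric sum and (1) give
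$$\sum_{j\in\mathbb Z}\int|V_j|\,(1+|t|/\ell)^{-d-1}dz\,dt\lesssim\ell^dS.\tag{16}$$

Let $f$ be compactly supported and $1$-Lipschitz in the half-space model. Take a smooth probability density $\varphi$ supported in $B(0,1/2)$. For dyadic $N\ge1$, set
$$f_N(x,y)=\int f(x+yx'/N,\ y+yy'/N)\,\varphi(x',y')\,dx'dy'.$$
Then $|f-f_N|\lesssim1/N$, and the derivatives of $f_N$ of order $i\ge1$ are $O(N^{i-1}y^{-i})$.

**Small scales.** Let $N\ge2$. Take a smooth $\vartheta$ supported in $[1/2,2]$ with $\sum_j\vartheta(2^{-j}y)=1$, and put
$$h_j(x,y^2)=N\,\vartheta(y)\,(f_N-f_{N/2})(2^jx,2^jy).$$
The derivatives of $h_j$ of order $i\ge0$ are $O(N^i)$. Apply Lemma A.5 to $h_j$ and $V_j$. Use Proposition A.6 for $\Lambda\le N^{1+\varepsilon}$, and (7) for larger $\Lambda$. Summing over $j$ with (16) gives
$$\Big|\int(f_N-f_{N/2})\,d(\mu-\nu)\Big|\lesssim N^{d-1+\beta+C\varepsilon}S.$$

**Large scales.** Take a smooth nondecreasing $\varpi$ with $\varpi(y)=1$ for $y\le1$ and $\varpi(y)=y$ for $y\ge2$. Let $f^{(j)}(x,y)=f_1(x,2^j\varpi(2^{-j}y))$. Then $f_1=\sum_j(f^{(j-1)}-f^{(j)})$, and the sum is finite. Put
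$$h_j(x,y^2)=(f^{(j-1)}-f^{(j)})(2^jx,2^jy).$$
This function vanishes for $y\ge2$ and does not depend on $y$ for $y\le1/2$. It is a difference of values of $f_1$ at bounded hyperbolic distance. So it extends smoothly to $u<0$, and it is bounded together with all its derivatives, uniformly in $j$. Lemma A.5, (7) with $N=1$, and (16) give $|\int f_1\,d(\mu-\nu)|\lesssim S$.

Summing the scales and taking the supremum over $f$, we obtain, for every dyadic $N$,
$$W_1(\mu,\nu)\lesssim N^{-1}+N^{d-1+\beta+C\varepsilon}S.$$
Optimizing in $N\ge1$ shows that every $\alpha<1/(d+\beta)$ is admissible. The values $\beta=(d-2)/2$ and $\beta=0$ give the two statements. ∎

### A.7 Proof of Theorem 3.3

Let $\mathcal K\subset\mathbb R^n$ be a Kakeya set, let $\delta$ be small, and let $1\le\Delta\le\delta^{-1/2}$. Constants may depend on $\mathcal K$. Choose a maximal $10\delta$-separated family of unit vectors $e_i$; there are $\asymp\delta^{1-n}$ of them. Let $p_i$ be the midpoint of a unit segment of direction $e_i$ in $\mathcal K$.

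We work in the Klein model, with coordinates $(x,s)\in\mathbb R^n\times\mathbb R$. Take nonzero smooth functions $\varphi\ge0$ on $\mathbb R^n$ and $\psi\ge0$ on $\mathbb R$, both supported in $B(0,1/2)$. With $x_\perp$ the component orthogonal to $e_i$, set
$$\varphi_i(x)=\varphi\Big(\frac{x\cdot e_i-1+2\delta^2}{\delta^2},\frac{x_\perp}\delta\Big),\qquad d\sigma=\sum_i\epsilon_i\,\varphi_i(x)\,e^{-i\Delta\delta^{-2}p_i\cdot x}\,\partial_s\big(\psi(s/\delta)e^{is/\delta^3}\big)\,dx\,ds,$$
where the $\epsilon_i$ are independent random signs. The summands have disjoint supports, on which $1-|x|^2-s^2\asymp\delta^2$. The measure $\sigma$ has mass zero and total variation $O(1)$.

**Transport cost.** On each support, the hyperbolic metric is comparable to the Euclidean metric in the arguments of $\varphi$ and $\psi$. Hence
$$f=\delta^2\sum_i\epsilon_i\,\varphi_i(x)\,\psi(s/\delta)\,e^{i\Delta\delta^{-2}p_i\cdot x-is/\delta^3}$$
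is $O(1)$-Lipschitz. For every choice of signs, $|\int f\,d\sigma|\asymp\delta^2$.

**Sliced cost.** The invariant measure on the hyperplanes $s=a\cdot x+b$ has density proportional to $(1+|a|^2-b^2)^{-(d+1)/2}$. With $w=a/\delta$,
$$\sigma\{s<a\cdot x+b\}=e^{ib/\delta^3}\sum_i\epsilon_i\int\varphi_i(x)\,\psi\Big(\frac{a\cdot x+b}\delta\Big)e^{i\delta^{-2}(w-\Delta p_i)\cdot x}dx.$$

If $|a|>1$, each integration by parts gains a factor $\delta$. Only hyperplanes that meet the support contribute, and they have measure $O(\delta^{-C})$. So this range contributes $O(\delta^B)$.

If $|a|\le1$, the sum vanishes unless $|b|\le\delta(1+|w|)$, and the density is bounded there. Its $i$-th term is $O(\delta^{n+1}\rho_i(w))$, where
$$\rho_i(w)=\big(1+|(w-\Delta p_i)\cdot e_i|+|(w-\Delta p_i)_\perp|/\delta\big)^{-B}.$$
The expected sliced norm of $\sigma$ is therefore at most a constant times
$$\delta^{2d}\int(1+|w|)\Big(\sum_i\rho_i(w)^2\Big)^{1/2}dw+\delta^B.$$
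On the dilated set $\Delta\mathcal K^{(\delta)}$, use Cauchy–Schwarz and $\sum_i\int\rho_i^2\lesssim1$. Outside this set, the bracket defining each $\rho_i$ is at least $\Delta/2$. So that part of the integral is $O(\Delta^{-B})$, after renaming $B$.

Fix signs for which the sliced norm is at most its mean. The real or the imaginary part of $\sigma$ still has transport cost $\gtrsim\delta^2$. It equals a fixed constant times $\mu-\nu$, for compactly supported probability measures $\mu,\nu$. Thus
$$W_1(\mu,\nu)\gtrsim\delta^2,\qquad IHSW(\mu,\nu)\lesssim\delta^{2d}\big(\Delta^{1+n/2}|\mathcal K^{(\delta)}|^{1/2}+\Delta^{-B}\big).$$
If $\alpha$ is admissible, it follows that
$$\delta^{2(1/\alpha-d)}\lesssim\Delta^{1+n/2}|\mathcal K^{(\delta)}|^{1/2}+\Delta^{-B}.$$

Taking $\Delta=1$ gives $\alpha\le1/d$. Taking $\Delta=\delta^{-\varepsilon}$ and $B$ large gives $|\mathcal K^{(\delta)}|\gtrsim\delta^{4(1/\alpha-d)+C\varepsilon}$, which is the dimension bound. Finally, if $\alpha=1/d$, a large fixed $\Delta$ gives $|\mathcal K^{(\delta)}|\gtrsim1$ as $\delta\to0$. For $d\ge3$, this contradicts the existence of Kakeya sets of measure zero in $\mathbb R^{d-1}$. ∎
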